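# Optimal exploration by a committee

Claude

*Autonomous unpublished manuscript*

**Abstract**

A committee with common interests must choose one of several alternatives, each either good or bad. Each member can secretly buy at most one symmetric binary signal about one alternative, at a private cost $c$. There are no transfers and no discounting. We ask how small the probability of a wrong choice can be made, as $c\to0$, with any number of members and any procedure. The answer is of order $c^2\log(1/c)$, and we find the exact constant. If the final choice must be the best one given the evidence, the answer is of order $c$. We find that constant when there are at most five alternatives or the prior is exchangeable, and show that a third alternative lowers the attainable error. If members must research and report truthfully after hearing all earlier reports, the error is at least of order $c\log(1/c)$, which is worse than that of one person free to buy any number of signals. The results include the Condorcet jury with costly information as a special case.

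## 1 Introduction

Suppose that a large group has to settle on one of several alternatives. Everyone wants a good one to be chosen, and nobody knows which are good. Members can be sent, one at a time, to research an alternative and report back. Research is costly to the member who does it, and nobody can tell whether a report rests on research or on a guess. Some examples:

- (Policy search) A legislature asks individual members to study competing proposals.
- (Hiring decision) A department asks its members to read the work of job candidates.
- (Peer review) A scholarly society asks unpaid referees to assess the finalists for a prize.

How well can such a group do? Austen-Smith and Martinelli (2018) study the exploration problem of a single decision maker, and name collective choice as a main motivation. They close by proposing the extension in which members pay for their own research, and they expect free riding to end the search too early. Three existing frameworks bear on the question:

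1. *Learning before choice.* One agent decides what to research and when to stop. There is no incentive problem.
2. *Collective experimentation.* Several agents generate information, or vote on when to stop gathering it. The information is typically public and cannot be invented.
3. *Juries with costly information.* Research is hidden, as it is here. The choice is binary, so there is no decision about what to research.

We take the signals of Austen-Smith and Martinelli, drop discounting, and adopt two assumptions of the jury literature: research is unobservable, and each member can obtain one signal. An *error* is the choice of a bad alternative when a good one exists. We minimize its probability over all committee sizes, procedures and equilibria, for a small cost $c$ of research.

Our main result (theorem 4.1) is that the minimum is asymptotic to an explicit constant times $c^2\log(1/c)$. A nearly optimal procedure almost always runs a short statistical test. With a small probability it instead audits an alternative whose quality is already nearly certain, and deliberately chooses badly if the reports are too inaccurate. Members are not told which activity they are part of. Audits are so long that they account for about half of all expected research.

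A committee may be unable to commit to choosing against its own evidence. The minimum error is then of order $c$ (theorem 5.1), and we give the exact constant for up to five alternatives, and for any number under an exchangeable prior. Here the direction of research becomes an incentive device. With three alternatives, suspiciously favorable reports about a bad one can be punished by leaving the other two unexplored. As a result, the best attainable error with three alternatives is asymptotically lower than with two.

Both procedures keep earlier reports from those who are about to research. If instead truthful research must be an equilibrium when reports are public, the error is at least of order $c\log(1/c)$. If, in addition, there are two alternatives and the choice follows the evidence, it is at least $c^{\kappa+o(1)}$ for some $\kappa<1$ (theorem 6.1). A lone decision maker who can research repeatedly errs with probability $O(c)$.

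The closest earlier work is Gershkov and Szentes (2009). For a binary choice, they show that it is optimal to consult members one at a time, in random order, concealing their positions and the previous reports. We use their procedure; see also Smorodinsky and Tennenholtz (2006). They characterize the best ex post efficient mechanism by a declining cutoff, and show that ex post efficiency is suboptimal for small costs. Gerardi and Yariv (2008) show that distorting the decision can help when research is simultaneous. To our knowledge, neither the order of the unrestricted optimum nor the size of the gain from commitment was known, even for a binary choice.

Persico (2004) and Martinelli (2006) study information acquisition under voting rules, and Kattwinkel and Winter (2024) design mechanisms for jurors who are already informed. Bolton and Harris (1999) and Chan et al. (2018) study collective learning from public signals. For the single-agent problem, see also Ke and Villas-Boas (2019) and Katehakis et al. (2026).

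Several of our tools are familiar. Writing incentives in terms of likelihood ratios, and punishing rare outcomes, go back to Holmström (1979) and Mirrlees (1999). Abreu et al. (1991) show that withholding information lets one punishment deter many deviations. Fudenberg et al. (1998), Al-Najjar and Smorodinsky (2000) and Sugaya and Wolitzky (2023) prove related bounds on the incentives that noisy monitoring can supply. Lemmata 3.3 and 3.4 adapt arguments of Chernoff (1959) and Kiefer and Sacks (1963).

Section 2 describes the model, and section 3 expresses incentives as linear conditions on research plans. Sections 4, 5 and 6 treat commitment, ex post efficient choice and public reports. Section 7 gives an example and section 8 concludes. Remaining proofs are in the appendix.

## 2 The committee's problem

There are $n\ge2$ alternatives. Alternative $x$ is good ($\omega_x=1$) or bad ($\omega_x=0$). The state $\omega\in\{0,1\}^n$ has prior $\pi$. A state is *mixed* if it has both good and bad alternatives. We assume throughout that
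$$\pi_*=\min\{\pi(\omega):\omega\text{ mixed}\}>0 .$$
This covers independent qualities with interior priors. It also covers the Condorcet jury, in which $n=2$ and exactly one alternative is good. The prior is *exchangeable* if it is invariant under permutations of the alternatives.

Researching an alternative yields good or bad news about it. Given the state, signals are independent, and each is correct with probability $q\in(1/2,1)$. A member's payoff is the quality of the chosen alternative, less $c>0$ if she has researched.

A *procedure* consists of a number $N$ of members and a finite extensive game among them, whose terminal nodes are labeled by alternatives. The game may have chance moves independent of $\omega$, so it can include a chair who follows any randomized rule. Before any of her moves, a member who has not yet researched may research one alternative. Nobody else observes the act or the signal, and neither affects the available moves. *Equilibrium* means Nash equilibrium, possibly mixed.

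Let $I$ be the indicator of an error, and let $\eta=\mathbb E I$. The expected quality of the choice is $1-\pi(\mathbf 0)-\eta$. Let $Z_x$ be the number of good signals about $x$ minus the number of bad ones, and define
$$\theta=\tfrac12\log\frac q{1-q},\qquad m=2q-1=\tanh\theta,\qquad \rho=\frac{1-q}{q},\qquad \sigma=\sinh2\theta .$$
The posterior given all acquired signals is proportional to $\pi(\omega)\exp(2\theta\sum_x\omega_xZ_x)$. The choice is *ex post efficient* if it always maximizes the posterior probability of being good.

Let $R(c)$ be the infimum of $\eta$ over all procedures and equilibria. Let $R_e(c)$ be the infimum over those with ex post efficient choice. Idle members can always be added, so these are also the infima of the welfare loss per member, research costs included. We write
$$D=2\theta m,\qquad M=1+(n-2)\pi(\mathbf 0),\qquad L=\log(1/c).$$
Here $D$ is the Kullback–Leibler divergence between the two signal distributions. Asymptotic notation refers to $c\to0$ with $n$, $q$ and $\pi$ fixed.

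## 3 Linear formulation of incentives

A *plan* is a randomized rule that, given the signals so far, either researches an alternative or stops and chooses one. It uses a bounded number $\tau$ of signals. Every strategy profile in a procedure induces a plan, as one sees by drawing all chance moves and mixed strategies in advance. Let $T_x$ be the expected number of signals about $x$, and let $T=\sum_xT_x$.

Put $\zeta=1$ for a correct signal and $\zeta=-1$ for an incorrect one, and call $m-\zeta$ the signal's *surprise*. Given the state and the past, the surprise has mean zero and variance $1/\cosh^2\theta$. Also,
$$\mathbb E e^{-u\zeta}=\frac{\cosh(\theta-u)}{\cosh\theta}. \tag{1}$$
Let $S_x$ be the sum of the surprises of all signals about $x$, and let $S=\sum_xS_x$. Define
$$B_x(\omega)=\sigma\,\pi(\omega)\,\mathbb E_\omega[IS_x],\qquad B_x^j=\sum_{\omega:\,\omega_x=j}B_x(\omega)\quad(j=0,1).$$
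Thus $B_x^1$ measures how much inaccurate reports about $x$ matter when $x$ is good, and $B_x^0$ how much they matter when it is bad. Note that $B_x(\omega)=0$ unless $\omega$ is mixed. The quantities $\eta$, $T_x$ and $B_x(\omega)$ are all linear under lotteries over plans.

**Lemma 3.1.** *In every equilibrium of every procedure, $B_x^j\ge cT_x$ for all $x$ and $j$.*

*Proof.* Let member $i$ deviate as follows. When her strategy calls for researching $x$, she instead draws a fake signal from the distribution for quality $1-j$, and continues as if it were real. She saves $c$ times the probability that she would have researched $x$.

The law of play changes only if she reaches that point and $\omega_x=j$. In that case its density with respect to equilibrium play is $e^{-2\theta\zeta_i}=1+\sigma(m-\zeta_i)$. Since the deviation is unprofitable,
$$\sigma\,\mathbb E\big[I\,(m-\zeta_i);\ i\text{ researches }x,\ \omega_x=j\big]\ge c\Pr(i\text{ researches }x).$$
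Sum over $i$. □

**Lemma 3.2.** *A plan is induced by an equilibrium of some procedure if, for all $x$, $y$ and $j$,*
$$qB_x^j-(1-q)B_x^{1-j}\ge mcT_x, \tag{2}$$
$$\sum_{\omega:\,\omega_y=\omega_x}B_x(\omega)\ge0,\qquad\sum_{\omega:\,\omega_y\ne\omega_x}B_x(\omega)\ge0. \tag{3}$$

*Proof.* Take $N\ge\max\tau$. The chair secretly orders the members uniformly at random and runs the plan on their reports. When the plan needs a signal about $x$, the chair privately asks the next member, telling her only $x$.

Suppose the others research and report truthfully, while one member's report about $x$ is correct with probability $r(\omega)$. When she is asked about $x$, the density of play relative to truthful play is $1+(q-r(\omega))(m-\zeta)\sigma/m$. She holds each position with probability $1/N$, so the error changes by
$$\frac1{mN}\sum_\omega(q-r(\omega))B_x(\omega).$$
A constant report has $r(\omega)=\omega_x$ or $1-\omega_x$, and saves at most $cT_x/N$. By (2) it is unprofitable. Researching some $y$, possibly $x$ itself, and copying or reversing the signal saves nothing. It has $r=1-q$ on one of the sets in (3) and $r=q$ on the other, so it too is unprofitable.

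These are all the pure responses. Their effects add across $x$, because she is asked at most once. □

The next two lemmata say that, incentives aside, an error of $\eta$ takes about $(M/D)\log(1/\eta)$ signals. The factor $M$ arises because one good alternative must be confirmed or, if there is none, $n-1$ must be ruled out.

**Lemma 3.3.** *For every plan with $\eta\le\pi_*$ and every $t\in\mathbb N\cup\{\infty\}$,*
$$D\,\mathbb E\min\{\tau,t\}\ge\big(M-\eta-n\Pr(\tau>t)\big)\log(\pi_*/\eta)-n\log2 .$$

**Lemma 3.4.** *Let $L\le\ell\le2L$. There is an ex post efficient plan, the baseline, with $\tau=O(L)$, error $O(e^{-\ell})$, and expected numbers of signals $\bar T_x\sim f_x\ell/D$. The constants $f_x$ are positive, sum to $M$, and are equal if the prior is exchangeable.*

Our constructions use one more ingredient. A *review* researches every alternative $\lceil CL\rceil$ times and estimates each quality by majority. By Hoeffding's inequality, we can fix $C$ so that the estimated state $\hat\omega$ is wrong with probability at most $c^{10}$ in every state, for small $c$.

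## 4 Optimal exploration with commitment

In this section the procedure is unrestricted. We have:

**Theorem 4.1.** *$R(c)>0$ for every $c>0$, and as $c\to0$,*
$$R(c)\sim\frac{8M}{D\sinh^2\theta}\;c^2\log(1/c).$$

The constant comes from a simple trade-off. The committee needs an expected number $T'$ of signals to make its decision. An error probability this small cannot be sensitive enough to so few reports to pay for them. Incentives must therefore come from rare, long histories, which add an expected number $T''$ of signals. These supply total incentives of at most $\sinh\theta\sqrt{\eta T''}$, against total costs of $c(T'+T'')$. The best choice is $T''=T'$.

The following plan attains the bound on incentives. Fix an alternative $x$ and a mixed state $\omega$, and let $a=m/(2c)$. The *audit* of $(x,\omega)$ begins with a review. If $\hat\omega=\omega$, it goes on researching $x$ and adds up the new surprises, computed as if the state were $\omega$. It stops when the sum leaves $(-L,a)$, or after $\lceil a^2L^2\rceil$ further signals. If the sum has reached $a$, it chooses an alternative that is bad in $\omega$. In every other case it chooses an alternative that is best in $\hat\omega$.

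**Lemma 4.1.** *The audit of $(x,\omega)$ has*
$$\eta\sim\pi(\omega)L/a,\qquad B_x(\omega)\sim\sigma\pi(\omega)L,\qquad T_x\sim\pi(\omega)\,aL\cosh^2\theta .$$
*Every other $B_y(\omega')$ is $o(L)$, and $T_y=O(L)$ for $y\ne x$.*

*Proof of theorem 4.1. Lower bound.* Summing lemma 3.1 over $x$ and $j$ gives
$$2cT\le\sigma\,\mathbb E[IS]. \tag{4}$$
Surprises are martingale differences, so $\mathbb ES^2=T/\cosh^2\theta$. The Cauchy–Schwarz inequality then gives
$$c^2T\le\eta\sinh^2\theta. \tag{5}$$
By lemma 3.3, $T\to\infty$ as $\eta\to0$. Hence $R(c)>0$.

Now let $c\to0$. It suffices to consider equilibria with $\eta=O(c^2L)$. For these, (5) gives $T=O(L)$. Put
$$t=\lceil L^2\rceil,\qquad T'=\mathbb E\min\{\tau,t\},\qquad T''=T-T'.$$
Markov's inequality gives $\Pr(\tau>t)\to0$, so lemma 3.3 yields $T'\ge(2M/D-o(1))L$.

Split $S$ at the $t$-th signal. The first part is at most $2t$, and the second has second moment $T''/\cosh^2\theta$. So (4) implies
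$$c(T'+T'')\le\sigma t\eta+\sinh\theta\,\sqrt{\eta T''}.$$
Here $\sigma t\eta=O(c^2L^3)=o(cT')$, so in particular $T''>0$. Using $T'+T''\ge2\sqrt{T'T''}$, we obtain
$$\eta\ge(4-o(1))\frac{c^2T'}{\sinh^2\theta}\ge(8-o(1))\frac{Mc^2L}{D\sinh^2\theta}.$$

*Upper bound.* Fix $\varepsilon>0$ and take the baseline with $\ell=2L$. Its error is $O(c^2)$, its values $B_x(\omega)$ are $O(c^2L)$, and $\bar T=\sum_x\bar T_x\sim2ML/D$.

Let $J=2^{n-1}-1$ be the number of mixed states with a given value of $\omega_x$. For each $x$ and each mixed $\omega$, run the audit of $(x,\omega)$ with probability
$$\frac{2(1+\varepsilon)c\bar T_x}{J\sigma\pi(\omega)L}=O(c).$$
Run the baseline with the remaining probability. By lemma 4.1, the resulting plan has
$$B_x(\omega)\sim2(1+\varepsilon)c\bar T_x/J$$
in every mixed state. This gives (3), and also $B_x^0\sim B_x^1\sim(2+2\varepsilon)c\bar T_x$. Since $\cosh^2\theta/\sigma=1/(2m)$,
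$$T_x\sim\bar T_x+4(1+\varepsilon)c\bar T_x\frac a{2m}=(2+\varepsilon)\bar T_x .$$
So (2) holds for small $c$, and lemma 3.2 applies. Since $\sigma m=2\sinh^2\theta$, the error is asymptotic to
$$\frac{4(1+\varepsilon)c\bar T}{\sigma a}=(1+\varepsilon)\frac{4c^2\bar T}{\sinh^2\theta}.$$
Finally, $\varepsilon$ was arbitrary. □

The construction uses $O(L^2/c^2)$ members, although it consults only $O(L)$ on average. The proof also confirms, for large committees in this model, that search ends too early.

**Corollary 4.1.** *Fix $c>0$. For all large $N$, every equilibrium of every procedure acquires fewer signals in expectation than any plan that maximizes the members' total payoff using at most $N$ signals.*

*Proof.* By (5), equilibria have $T\le\sinh^2\theta/c^2$. A planner who spreads about $\sqrt N$ signals evenly makes the loss per member vanish as $N\to\infty$. So an optimal plan has $\eta\to0$, and lemma 3.3 gives $T\to\infty$. □

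## 5 Optimal exploration with ex post efficient choice

Audits sometimes end in a choice that the evidence shows to be wrong. We now rule this out. The chair still controls what is researched and when research stops.

For $u\in[0,\theta]$, define
$$\psi(u)=\frac1m\log\frac{\cosh\theta}{\cosh(\theta-u)},\qquad\gamma(u)=u-\psi(u).$$
Since $\psi'(u)=\tanh(\theta-u)/m$, both functions increase from zero, and $\gamma$ is convex. For $k\ge1$, let
$$u_k=\max\{u\in[0,\theta]:k\gamma(u)\le2\theta\},\qquad\lambda_k=\psi(u_k).$$
Finally, put
$$K_2=\frac{\sigma}{2\lambda_1},\qquad K_n=\frac\sigma{\lambda_{n-1}}\quad(n\ge3).$$
Concavity of $\tanh$ gives $\log\cosh\theta\ge m\theta/2$. Hence $\gamma(\theta)\le\theta/2$, and $u_k=\theta$ for $k\le4$. It follows that
$$K_2=\frac{\sinh^2\theta}{\log\cosh\theta},\qquad K_3=K_4=K_5=2K_2 .$$

We have:

**Theorem 5.1.** *If $n\le5$ or the prior is exchangeable, then*
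$$R_e(c)\sim\frac{Mc}{DK_n}.$$
*In the remaining cases, $(1-o(1))\,Mc/(DK_n)\le R_e(c)\le(1+o(1))\,Mc/(DK_3)$.*

To interpret the constant, note that $Mc/(DK)$ minimizes $\eta+(c/K)(M/D)\log(1/\eta)$. This expression approximates the loss per person of $K$ people who share research costs without free riding. In that sense an unlimited committee is worth $K_n$ cooperating people.

As $q\to1/2$, we have $\psi(\theta v)/\theta\to v-v^2/2$ uniformly on $[0,1]$. Therefore $K_2\to2$ and $K_3=K_4=K_5\to4$, while $K_n\to(n-1)/(\sqrt{n-1}-1)$ for $n\ge5$.

The proof rests on three lemmata. We first record a consequence of Bayes' rule. Alternative $x$ has a higher posterior than $y$ exactly when $\{\omega_x=1,\omega_y=0\}$ is more likely than $\{\omega_x=0,\omega_y=1\}$. The ratio of these probabilities is at least $\pi_*e^{2\theta(Z_x-Z_y)}$. So under ex post efficiency,
$$y\text{ is chosen}\ \Longrightarrow\ Z_x-Z_y\le z_0\ \text{ for all }x,\qquad z_0=\frac{\log(1/\pi_*)}{2\theta}. \tag{6}$$
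An error therefore requires unlikely signals. The first lemma turns this into a bound on incentives.

**Lemma 5.1.** *Every equilibrium with ex post efficient choice satisfies*
$$cT\le K_n\,\eta\log\frac n{\pi_*\eta}.$$

The other two lemmata construct plans that supply $B^1$ and $B^0$. In both, $\varepsilon\in(0,1)$ is fixed.

**Lemma 5.2.** *Let $G$ be a set of $k\ge1$ alternatives, and let $y\notin G$. There is an ex post efficient plan with $\tau=O(L)$ and $\eta=c^{1-\varepsilon+o(1)}$ such that:*

*(i) $B_x^1\sim(1-\varepsilon)\sigma\eta L/(k\lambda_k)$ for each $x\in G$.*

*(ii) $B_y^0=(\beta_k+o(1))\sum_{x\in G}B_x^1$, where $0\le\beta_k<1$ and $\beta_1=0$.*

*(iii) Every other $B_x^j$ is $o(\eta L)$, and every $B_x(\omega)$ is at least $-o(\eta L)$.*

*(iv) For $x\in G$, $B_x(\omega)$ is positive and of exact order $\eta L$ in the state where only $y$ is bad.*

**Lemma 5.3.** *For each $x$ there is an ex post efficient plan with $\tau=O(L^4)$ such that:*

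*(i) If $n=2$, then $\eta=c^{1-\varepsilon+o(1)}$ and $B_x^0\sim(1-\varepsilon)\sigma\eta L/\lambda_1$.*

*(ii) If $n\ge3$, then $\eta$ is of exact order $L^{-2}$ and $B_x^0\sim\sigma\eta L^2$.*

*(iii) Every other $B_y^j$ is $o(B_x^0)$, and every $B_y(\omega)$ is at least $-o(B_x^0)$.*

Part (ii) is where a third alternative matters. It makes the error needed to supply $B^0$ negligible.

*Proof of theorem 5.1.* The lower bound follows from lemma 5.1 and from lemma 3.3 with $t=\infty$, which gives $T\ge(M/D-o(1))\log(1/\eta)$ as $\eta\to0$.

For the upper bound, take the baseline with $\ell=L+\log L$. Its error is $o(c)$ and its values $B_x(\omega)$ are $o(cL)$. Put $A_x=(1+\varepsilon)c\bar T_x$. We mix in plans from lemma 5.2 in one of two ways.

- For an arbitrary prior, take $k=1$. For every $x$ and $y\ne x$, run the plan for $(\{x\},y)$ with a probability that contributes $A_x/(n-1)$ to $B_x^1$.
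- For an exchangeable prior, take $k=n-1$. The $A_x$ are all asymptotic to a common value $A$. For every $y$, let $G$ consist of the other alternatives, and run the plan for $(G,y)$ with a probability that contributes $A$ to $\sum_{x\in G}B_x^1$.

Either way, we obtain $B_x^1\sim A_x$ and $B_x^0=(\beta_k+o(1))A_x$ for all $x$. Next mix in the plans of lemma 5.3, with probabilities that contribute a further $(1-\beta_k)A_x$ to $B_x^0$.

All these probabilities are at most $c^{\varepsilon+o(1)}$, so the lottery is feasible and $T_x\sim\bar T_x$. Since $B_x^0\sim B_x^1\sim(1+\varepsilon)c\bar T_x$, condition (2) holds for small $c$.

If $y=x$ or $n=2$, the sums in (3) are $0$ and $B_x^0+B_x^1$. Otherwise, pick $y'\notin\{x,y\}$. Every $B_x(\omega)$ is at least $-o(cL)$. By lemma 5.2(iv), $B_x(\omega)$ is positive and of order $cL$ in the state where only $y$ is bad, and in the state where only $y'$ is bad. One of these states lies in each sum, so (3) holds.

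The plans from lemma 5.2 contribute an error asymptotic to
$$\frac{\lambda_k\sum_xA_x}{(1-\varepsilon)\sigma L}\sim\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{Mc\lambda_k}{D\sigma}.$$
Those from lemma 5.3 contribute the same amount if $n=2$, and $O(c/L)$ if $n\ge3$. Let $\varepsilon\to0$, and recall that $\lambda_1=\lambda_{n-1}$ for $n\le5$. □

Since $K_3=2K_2$, while $M<2$ when $n=3$, we get:

**Corollary 5.1.** *Fix $q$, a prior on two alternatives and a prior on three, each with $\pi_*>0$. For all small $c$, $R_e(c)$ is strictly lower in the problem with three alternatives.*

## 6 Exploration with public reports

Suppose now that each signal is assigned to a new member, who has heard all earlier assignments and reports. Call a plan *open* if researching as assigned and reporting truthfully is then an equilibrium. We have:

**Theorem 6.1.** *(i) There is a constant $b>0$ such that, for all small $c$, every open plan has $\eta\ge b\,c\log(1/c)$.*

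*(ii) If $n=2$, every open, ex post efficient plan has $\eta\ge c^{\kappa+o(1)}$, uniformly over such plans, where*
$$\kappa=\frac{\log\big(w/(1-q)\big)}{\log\big(q/(1-q)\big)}<1,\qquad w=1-\frac{q(1-q)}{q^2+(1-q)^2}.$$

*(iii) A lone decision maker who can buy any number of signals at cost $c$ each, and behaves optimally, has $\eta=O(c)$.*

The exponent $\kappa$ tends to $1/2$ as $q\to1/2$. The difficulty for an open committee arises after a run of reports that all point the same way. The next member knows that the matter is nearly settled, yet her report must still be worth $c$ to her.

Represent the plan as a tree in which every history of assignments and reports is followed by a lottery over actions. For a node $g$, let $P(g)$ be the probability of reaching it. Let $Y_\omega(g)$ be the probability that the state is $\omega$, the node is reached, and the plan ends in error. Put $Y=\sum_\omega Y_\omega$.

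Consider a research node $g$ with children $gs$ and $gs'$, one for each report. Reporting $s'$ without research must be unprofitable, so
$$Y(gs)+cP(g)\le\sum_\omega Y_\omega(gs')\frac{\Pr(s\mid\omega)}{\Pr(s'\mid\omega)}. \tag{7}$$
The right side is at most $Y(gs')/\rho$, and $Y(g)=Y(gs)+Y(gs')$. Hence
$$Y(gs)\le qY(g)-(1-q)cP(g). \tag{8}$$
With two alternatives and efficient choice, the factor $q$ can be improved.

**Lemma 6.1.** *Let $n=2$. There are numbers $w_t\ge w$, depending only on $q$ and $\pi$ and converging to $w$, with the following property. At any research node $g$ of an open, ex post efficient plan where $Z_1-Z_2=t\ge0$, the report $s$ that raises $Z_1-Z_2$ satisfies $Y(gs)\le w_tY(g)$.*

*Proof of theorem 6.1.* Call a history *clean* if all its reports are correct for the state in which only alternative 1 is good. Feed the plan clean reports, and let $\nu$ be the number it takes before stopping. This number is random only through the plan's lotteries.

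Let $V_t$ be the sum of $Y$ over clean histories of length $t$, so $V_0=\eta$. Split it as $V_t^{\rm stop}+V_t^{\rm go}$ according to the next action. Every choice is an error in some mixed state, so
$$V_t^{\rm stop}\ge\pi_*(1-q)^t\Pr(\nu=t). \tag{9}$$
Summing (8) gives
$$0\le V_{t+1}\le qV_t^{\rm go}-(1-q)c\,\pi_*q^t\Pr(\nu>t). \tag{10}$$

For (i), divide (10) by $q^{t+1}$, use (9), and sum over $t$. This yields
$$\eta\ge\pi_*\,\mathbb E[\rho^\nu+\rho c\nu].$$
If $\nu\le L/(4\theta)$, then $\rho^\nu\ge\sqrt c$. Otherwise $\rho c\nu\ge\rho cL/(4\theta)$. Part (i) follows.

For (ii), put $W_t=\prod_{i<t}w_i$ and $k=\lceil L/(2\theta)\rceil$. Lemma 6.1 gives $V_{t+1}\le w_tV_t^{\rm go}$, so
$$\eta\ge\sum_{t\le k}\frac{V_t^{\rm stop}}{W_t}+\frac{V_k^{\rm go}}{W_k}.$$
Since $cq^k\ge(1-q)^k$, inequality (10) gives $V_k^{\rm go}\ge\rho\pi_*(1-q)^k\Pr(\nu>k)$. Also $1/2<w<q$, so $(1-q)^t/W_t$ decreases in $t$, and $\kappa<1$. Together with (9), this gives
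$$\eta\ge\rho\pi_*\frac{(1-q)^k}{W_k}=c^{\kappa+o(1)}.$$

Part (iii) is proved in the appendix. □

## 7 An example

Let $q=0.7$, and let the alternatives be good independently with probability $1/2$. Table 7.1 reports the leading terms in theorems 4.1 and 5.1.

**Table 7.1: Smallest attainable error as $c\to0$**

| | $M$ | $K_n$ | Commitment | Ex post efficient choice |
|---|---|---|---|---|
| $n=2$ | 1 | 2.18 | $124\,c^2\log(1/c)$ | $1.35\,c$ |
| $n=3$ | 1.125 | 4.37 | $139\,c^2\log(1/c)$ | $0.76\,c$ |

The third alternative makes the statistical problem harder, and under commitment it raises the error. Under ex post efficient choice it lowers the error by about 44 percent. With $n=2$, public reports and efficient choice, the exponent in the lower bound is $\kappa\approx0.89$.

These figures describe limits. For $n=3$, the leading term under commitment is the smaller of the two only when $c$ is below roughly $0.00075$.

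## 8 Conclusions

When research is hidden and each member can supply one signal, no committee size and no procedure makes errors vanish. For small costs, the attainable error depends sharply on the rules. It is of order $c^2\log(1/c)$ with secrecy and commitment, and of order $c$ when the choice must follow the evidence. It is at least of order $c\log(1/c)$ when truthful research must be sustained in public.

We have not determined the constant in theorem 5.1 for all priors on six or more alternatives, and we have only lower bounds for open plans. We have also not treated discounting, or members who can research repeatedly. In the latter case the chair could use future assignments as rewards and penalties, and lemma 3.1 would no longer apply as stated.

## Appendix: Additional proofs

**Proof of lemma 3.3:**

Observe the plan, including its lotteries, up to its $t$-th signal. The divergence between the laws of these observations in states $\omega$ and $\omega'$ is $D$ times the expected number, under $\omega$, of observed signals about alternatives on which the states differ.

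Let $F\subseteq\{\tau\le t\}$ be an event on which the choice is an error in the mixed state $\omega'$. Then $\Pr_{\omega'}(F)\le\eta/\pi_*$. By the data processing inequality, the divergence is at least
$$\Pr\nolimits_\omega(F)\log(\pi_*/\eta)-\log2 .$$
We apply this in three ways, always intersecting $F$ with $\{\tau\le t\}$.

- If $\omega$ is mixed, let $\omega'$ be its complement, and let $F$ be the event that the choice is good in $\omega$.
- If $\omega=\mathbf 0$, then for each $y$ let $\omega'$ have only $y$ good, and let $F$ be the event that $y$ is not chosen. These probabilities sum over $y$ to $(n-1)\Pr_{\mathbf 0}(\tau\le t)$.
- If $\omega=\mathbf 1$, then for each $y$ let $\omega'$ have only $y$ bad, and let $F$ be the event that $y$ is chosen. These probabilities sum to $\Pr_{\mathbf 1}(\tau\le t)$.

In each case the divergences add to $D\,\mathbb E_\omega\min\{\tau,t\}$. Averaging over $\omega$ gives the result. □

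**Proof of lemma 3.4:**

First research every alternative $\lceil\sqrt\ell\,\rceil$ times. Let $t=\lceil\ell/D+\ell^{2/3}\rceil$.

If some net counts are positive, pick a candidate uniformly among those alternatives and research it $t$ more times. It passes if the new signals have net count at least $\ell/(2\theta)$.

If no net count is positive, pick a candidate uniformly among all alternatives and research each of the others $t$ more times. It passes if each of the new net counts is at most $-\ell/(2\theta)$.

Choose the candidate if it passes. Otherwise conduct a review, and choose an alternative that is best in $\hat\omega$.

By (1) with $u=2\theta$ and Markov's inequality, a net count reaches size $\ell/(2\theta)$ with the wrong sign with probability at most $e^{-\ell}$. So the error is at most $ne^{-\ell}+c^{10}$. Replacing the final choice by an ex post efficient one cannot increase it.

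With probability tending to one, the first stage identifies the state. By Chebyshev's inequality, the candidate then passes with probability tending to one. So the first stage and the review add $o(\ell)$ expected signals, and
$$f_x=\frac{n-1}n\,\pi(\mathbf 0)+\sum_{\omega:\,\omega_x=1}\frac{\pi(\omega)}{\sum_y\omega_y}.$$
These constants have the stated properties. □

**Proof of lemma 4.1:**

The audit uses $O(L^2/c^2)$ signals, so an incorrect review contributes $O(c^7)$ to each quantity. After a correct review, an error occurs exactly when the state is $\omega$ and the sum reaches $a$.

In state $\omega$, the sum is a random walk with mean zero and steps bounded by 2. Ignore the time limit at first. By optional stopping, the walk exits at the top with probability
$$\frac{L+O(1)}{a+L+O(1)}\sim\frac La .$$
Its expected square at exit is therefore asymptotic to $aL$. By Wald's second identity, its expected duration is asymptotic to $aL\cosh^2\theta$.

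From any starting point in the interval, the expected exit time is $O(a^2)$. By the Markov property, the time limit binds with probability at most $e^{-C'L^2}$, for some $C'>0$ and small $c$. So it changes neither estimate.

On exit at the top, $S_x=a+O(L)$ and $S_y=O(L)$ for $y\ne x$, counting the signals in the review. The claims follow. □

**Proof of lemma 5.1:**

By (1), for $u\in[0,\theta]$,
$$\mathbb E\exp\big(\psi(u)(m-\zeta)-\gamma(u)\zeta\big)=1. \tag{11}$$

Suppose $n\ge3$, and put $\lambda=\lambda_{n-1}$ and $\gamma=\gamma(u_{n-1})$. Fix a mixed state $\omega$ with set of good alternatives $G$, and fix a bad alternative $y$. In that state, the running value of
$$\exp\Big(\sum_{x\in G}(\lambda S_x-\gamma Z_x)+|G|\gamma Z_y\Big)$$
is a supermartingale. For signals about $G$, this follows from (11). For signals about $y$, it follows from (1), because $0\le|G|\gamma\le2\theta$.

Let $S^1=\sum_x\omega_xS_x$. If $y$ is chosen, (6) shows that the exponent is at least $\lambda S^1-2\theta z_0=\lambda S^1+\log\pi_*$. Apply optional stopping, sum over $y$, and average over states:
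$$\mathbb E\big[Ie^{\lambda S^1}\big]\le n/\pi_* .$$
Jensen's inequality, conditional on an error, gives $\lambda\mathbb E[IS^1]\le\eta\log(n/(\pi_*\eta))$. Lemma 3.1 gives $cT\le\sigma\mathbb E[IS^1]$, which proves the claim.

Suppose $n=2$. When an error occurs, with $x$ good and $y$ bad, the sum of all the $\zeta$'s is $Z_x-Z_y\le z_0$. Applying (11) with $u=\theta$ to all signals gives $\mathbb E[Ie^{\lambda_1S}]\le1/\pi_*$. Now use Jensen's inequality and (4). □

**Proof of lemma 5.2:**

This proof and the next use plans of the following form. Take fixed numbers $t_x$ of signals about each $x$. Stop if the net counts equal a target vector $(z_x)$, and otherwise conduct a review. In both cases, make an ex post efficient choice.

Off the target, this choice does at least as well as following $\hat\omega$, so it contributes at most $c^{10}$ to the error. Let $e(\omega)$ be the probability that the state is $\omega$, the target is hit, and an error occurs. If $\tau=O(L^4)$, then
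$$\eta=\sum_\omega e(\omega)+O(c^{10}),\qquad B_x(\omega)=\sigma e(\omega)\big(mt_x-(2\omega_x-1)z_x\big)+O(c^9). \tag{12}$$
We always round so that $t_x$ and $z_x$ have the same parity.

Put $u=u_k$, $\lambda=\lambda_k$ and $\mu=\tanh(\theta-u)<m$. Give every $x\in G$ the sample size and target
$$t=\Big\lceil\frac{(1-\varepsilon)L}{k\lambda(m-\mu)}\Big\rceil,\qquad z=\mu t+\sqrt t+O(1).$$
Give $y$ the target $z'=z+\lfloor z_0\rfloor+1$ and a sample size $t'=z'/m+O(1)$. Give the other alternatives sample size and target zero. By (6), $y$ is chosen on the target.

By the local limit theorem, a walk with $t$ steps of $\pm1$, each of mean $\mu$, ends at $z$ with probability of exact order $t^{-1/2}$. Changing the mean to $m$ multiplies that probability by $\exp(uz-m\lambda t)$. Similarly, a bad $y$ hits its target with probability of exact order $e^{-2\theta z'}/\sqrt{t'}$. So in a state where all of $G$ is good and $y$ is bad, the target has probability $\exp(-\Lambda t+o(t))$, where
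$$\Lambda=k(m\lambda-u\mu)+2\theta\mu=k\lambda(m-\mu)+\mu\big(2\theta-k\gamma(u)\big).$$
By the definition of $u_k$, either $\mu=0$ or $k\gamma(u)=2\theta$. The last term therefore vanishes, and the probability is $c^{1-\varepsilon+o(1)}$.

This probability is the same in all such states. It is smaller by a factor $O(e^{-2\theta z})=o(1)$ if some member of $G$ is bad. If $y$ is good, no error occurs on the target. The estimate of $\eta$ and parts (i), (iii) and (iv) now follow from (12).

So does (ii), with $\beta_k=2\mu/(k(m-\mu))$. If $k=1$, then $\mu=0$. If $\mu>0$, convexity gives
$$2\theta=k\gamma(u)\le ku\gamma'(u)\le k\theta(1-\mu/m).$$
Hence $k(m-\mu)\ge2m>2\mu$, and $\beta_k<1$. □

**Proof of lemma 5.3:**

Use a plan of the form just described, in which only $x$ has a positive sample size $t$. Denote its target by $z$.

If $n=2$, take $t=\lceil(1-\varepsilon)L/(m\lambda_1)\rceil$ and $z=\sqrt t+O(1)$. By (6), $x$ is chosen on the target. This is an error exactly when $x$ is bad and the other alternative is good. In that state the target has probability
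$$(\cosh\theta)^{-t}e^{o(t)}=c^{1-\varepsilon+o(1)}.$$
Now (12) gives (i) and (iii).

If $n\ge3$, take $t=\lceil L^4\rceil$ and $z=-mt+\sqrt t+O(1)$. When $x$ is bad, the target has probability of exact order $t^{-1/2}$. When $x$ is good, its probability is exponentially small in $t$.

By (6), some $y\ne x$ is chosen on the target. This is an error in the state where only a third alternative is good, so $\eta$ is of exact order $L^{-2}$. Since $mt+z\sim L^2$, (12) gives (ii) and (iii). □

**Proof of lemma 6.1:**

At each node, define
$$H=(1-\rho)\big(Y_{(1,0)}-Y_{(0,1)}/\rho\big),\qquad j=Z_1-Z_2-\lfloor z_0\rfloor .$$
Both $H$ and $Y$ add over the children of a node. At a research node, let $+$ and $-$ mark the children at which $j$ rises and falls. Put $\alpha=1/\rho-1+\rho$. The two cases of (7) imply
$$Y^-\le Y^+-H^+,\qquad Y^+\le\alpha Y^-+H^-. \tag{13}$$

We claim that $jH\le2Y$ whenever $j\ge1$. For $j\le2$, this follows from $H\le Y$. For $j\ge3$, we use backward induction. At a terminal node, alternative 1 is chosen by (6), so $Y_{(1,0)}=0$ and $H\le0$. At a lottery, the claim follows by addition. At a research node, apply in turn the claim for the $-$ child, the first inequality in (13), and the claim for the $+$ child:
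$$\begin{aligned}(j-1)(jH-2Y)&\le(j-1)(jH^+-2Y^+)+2Y^-\\&\le(j-2)\big((j+1)H^+-2Y^+\big)\\&\le0 .\end{aligned}$$
This proves the claim.

At a research node with $j\ge2$, the claim and the second inequality in (13) give $Y^+\le\alpha_jY^-$, where $\alpha_j=\alpha+2/(j-1)$. So we may take $w_t=\alpha_j/(1+\alpha_j)$, which decreases to $\alpha/(1+\alpha)=w$. For the finitely many $t\ge0$ with $j<2$, take $w_t=q$ and use (8). □

**Proof of theorem 6.1(iii):**

Consider a posterior at which it is optimal to stop and choose $x$, and fix $y\ne x$. Let $p_{ij}$ be the posterior probability that $(\omega_x,\omega_y)=(i,j)$, so $p_{10}\ge p_{01}$. It suffices to show that $p_{01}=O(c)$ uniformly, since the posterior error is at most the sum of these terms over $y$.

Each signal about $x$ or $y$ moves $\log(p_{10}/p_{01})$ by $\pm2\theta$. Consider researching one of the two until this quantity either exceeds its initial value by $2\theta$, or falls to $-2\theta$ or below. Choose $x$ in the first case and $y$ in the second.

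Given $(\omega_x,\omega_y)=(0,1)$, the choice switches to $y$ with probability at least $1-\rho$. At a switch, the odds of $(1,0)$ against $(0,1)$ are at most $\rho$. So expected quality rises by at least $(1-\rho)^2p_{01}$.

Researching $x$ takes at most $1/m$ expected signals if $x$ is good, and $O(1+\log(1/p_{01}))$ otherwise. Researching $y$ obeys the same bounds when $y$ is bad and good, respectively.

The form of the posterior gives $p_{00}p_{11}\le p_{01}p_{10}/\pi_*^2$. Hence the smaller of $\Pr(\omega_x=0)$ and $\Pr(\omega_y=1)$ is $O(\sqrt{p_{01}})$. One of the two options therefore takes $O(1)$ expected signals. Since stopping was optimal, $p_{01}=O(c)$. □

## References

Abreu, D., Milgrom, P., Pearce, D., 1991. Information and timing in repeated partnerships. Econometrica 59, 1713–1733.

Al-Najjar, N., Smorodinsky, R., 2000. Pivotal players and the characterization of influence. Journal of Economic Theory 92, 318–342.

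Austen-Smith, D., Martinelli, C., 2018. Optimal exploration. Working paper, Northwestern University and George Mason University.

Bolton, P., Harris, C., 1999. Strategic experimentation. Econometrica 67, 349–374.

Chan, J., Lizzeri, A., Suen, W., Yariv, L., 2018. Deliberating collective decisions. Review of Economic Studies 85, 929–963.

Chernoff, H., 1959. Sequential design of experiments. Annals of Mathematical Statistics 30, 755–770.

Fudenberg, D., Levine, D., Pesendorfer, W., 1998. When are nonanonymous players negligible? Journal of Economic Theory 79, 46–71.

Gerardi, D., Yariv, L., 2008. Information acquisition in committees. Games and Economic Behavior 62, 436–459.

Gershkov, A., Szentes, B., 2009. Optimal voting schemes with costly information acquisition. Journal of Economic Theory 144, 36–68.

Holmström, B., 1979. Moral hazard and observability. Bell Journal of Economics 10, 74–91.

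Katehakis, M. N., Ross, S. M., Zhao, T., 2026. Finding a population having the better distribution: Theory and sequential search. arXiv:2612.41060.

Kattwinkel, D., Winter, A., 2024. Optimal decision mechanisms for committees: Acquitting the guilty. arXiv:2407.07293.

Ke, T. T., Villas-Boas, J. M., 2019. Optimal learning before choice. Journal of Economic Theory 180, 383–437.

Kiefer, J., Sacks, J., 1963. Asymptotically optimum sequential inference and design. Annals of Mathematical Statistics 34, 705–750.

Martinelli, C., 2006. Would rational voters acquire costly information? Journal of Economic Theory 129, 225–251.

Mirrlees, J., 1999. The theory of moral hazard and unobservable behaviour: Part I. Review of Economic Studies 66, 3–21.

Persico, N., 2004. Committee design with endogenous information. Review of Economic Studies 71, 165–191.

Smorodinsky, R., Tennenholtz, M., 2006. Overcoming free riding in multi-party computations: The anonymous case. Games and Economic Behavior 55, 385–406.

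Sugaya, T., Wolitzky, A., 2023. Monitoring versus discounting in repeated games. Econometrica 91, 1727–1761.
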